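\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\sU}{\mathbb{U}}
\newcommand{\sV}{\mathbb{V}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\sY}{\mathbb{Y}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\rve}{\mathbf{e}}
\newcommand{\rvs}{\mathbf{s}}
\newcommand{\rvu}{\mathbf{u}}
\newcommand{\rvw}{\mathbf{w}}
\newcommand{\rvy}{\mathbf{y}}
\newcommand{\Lt}{\mathcal{L}}
\newcommand{\Le}{\hat{\mathcal{L}}_N}
\newcommand{\class}{\(\mathcal{SI}\)}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]

\begin{document}
\begin{frontmatter}

\title{A short proof of a PAC bound for learning stable dynamical
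systems from one trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Probably Approximately Correct (PAC) bound compares the true and
empirical prediction errors of all models in a class at once.
Petreczky, Leth, Luk\'acs and Dar\'oczy recently gave such a bound for
stable nonlinear state-space models and used it to control parameter
estimation errors. Their argument rests on a PAC-Bayesian inequality
for weakly dependent processes. We give a short, self-contained proof
from a Lipschitz estimate, convexity of the exponential, and one use of
Markov's inequality. Under the same assumptions, it improves the rate
from $\ln N/\sqrt N$ to $\sqrt{\ln N/N}$ and needs no mixing
coefficient. We also show that the constants printed in the original
statement require three corrections.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A model fitted to one trajectory can be judged by how well it predicts,
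or by how close it is to the system that produced the data. For
prediction error minimization, both can be studied through one
estimate: a bound on the gap between the true and the empirical error,
uniform over the parameter set. It yields an oracle inequality and, if
the true error grows quadratically away from its minimizer, a bound on
the parameter error.

\citet[Theorem 5.1]{PLLD} state such an estimate for incrementally
stable systems with bounded noise. They deduce it from a PAC-Bayesian
inequality of \citet{Eringis}, where most of the work is done. That
paper shows that the cascade of data generator and predictor is again
stable, estimates the weak dependence coefficients of its output,
invokes the concentration inequality of \citet{Rio}, and applies the
Donsker--Varadhan change of measure twice. To reach the PAC bound, one
then chooses localized posteriors, repeats the argument for the
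opposite sign, and takes a union bound.

\textbf{Contribution}
We replace this chain by a direct argument. View the steady-state
average loss as a function of the i.i.d.\ noise driving the generator,
and let $d_j$ bound the effect of changing the $j$th noise sample.
Stability gives a constant $K$ with $d_j\le K/N$ and $\sum_j d_j=K$, so
that $\sum_j d_j^2\le K^2/N$. This controls the exponential moments of
the gap. We integrate the hyperbolic cosine of the gap over the
parameter set and apply Markov's inequality once, which handles all
parameters and both signs together. No cascade theorem, mixing
coefficient, change of measure or covering number is needed, and no
concentration inequality is quoted.

The resulting bound is sharper than the original one, whose statement
needs some care. Three apparent transcription errors in its constants
make it false as printed; the Appendix gives a counterexample for each.
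We prove it for all $N\ge3$ with the corrected constants. We also prove
it with the printed constants, both for all $N\ge 3$ under a
normalization that can always be arranged, and for all large $N$
without one.

\textbf{Related work}
The proof described above is the only earlier proof of this theorem
that we know. We keep two of its ideas: the separation of the transient
from the steady state \citep{Eringis}, and averaging over parameter
balls of radius $N^{-1/2}$ \citep{PLLD}. For linear systems, the product
of gains in our constant $K$ appears, together with a mixing term, in
\citet{PAL}.

The tools are classical, and our point is that they suffice. Step~2
below is the method of bounded differences
\citep{Hoeffding,Azuma,McDiarmid}, written out for infinitely many
variables. Measuring dependence by changing one innovation is the
viewpoint of \citet{Wu}. Martingale bounds are combined with stability
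in \citet{Ziemann} and \citet{DoukhanFan}, among others. Passing from
one integral bound to a pointwise bound, as in Step~3, is a
single-scale form of the idea of \citet{GRR}. Uniform finite-sample
bounds in system identification go back at least to \citet{Weyer}.
\citet{Gonon} obtain such bounds, in terms of Rademacher complexities,
for contracting state-space models whose data are functions of i.i.d.\
innovations.

\textbf{Notation}.
Bold letters are random vectors, $\|\cdot\|$ is the Euclidean norm, and
$0^0=1$. For nonnegative sequences on $\sZ$ we write
$(a*b)_t=\sum_k a_kb_{t-k}$. Convolution is associative, and the sum of
$a*b$ is the product of the sums of $a$ and $b$.

\section{Problem Formulation}

The setting and assumptions are those of \citet{PLLD}. We observe an
output $\rvy(t)\in\sY$ and an input $\rvu(t)\in\sU$ for
$t=0,\dots,N-1$, and put $\rvw=(\rvy,\rvu)$ and $\sW=\sY\times\sU$.
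Each $\theta\in\Theta\subseteq\sR^{n_\theta}$ defines a predictor
\begin{align*}
 \hat\rvs_\theta(t+1\mid0)
   &=\hat f(\hat\rvs_\theta(t\mid0),\rvw(t),\theta),\\
 \hat\rvy_\theta(t\mid0)
   &=\hat g(\hat\rvs_\theta(t\mid0),\rvu(t),\theta),
\end{align*}
started at $\hat\rvs_\theta(0\mid0)=\hat s_s(\theta)$. Moving the
starting time to $-\infty$ gives the steady-state versions
$\hat\rvs_\theta(t)$ and $\hat\rvy_\theta(t)$, which exist under the
assumptions below. For a loss $\ell:\sY\times\sY\to\sR_+$, the
\emph{true} and \emph{empirical errors} are
\begin{align*}
 \Lt(\theta)&=\E\,\ell(\rvy(0),\hat\rvy_\theta(0)),\\
 \Le(\theta)&=\frac1N\sum_{t=0}^{N-1}
       \ell(\rvy(t),\hat\rvy_\theta(t\mid0)).
\end{align*}
We seek a small $\epsilon$ for which
\begin{equation}\label{eq:pac}
 \bP\bigl(\forall\theta\in\Theta:
   |\Lt(\theta)-\Le(\theta)|\le\epsilon\bigr)\ge1-2\delta .
\end{equation}

\section{Class of Dynamical Systems}

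Consider a system $S$ given by
\[
 s(t+1)=f(s(t),v(t)),\qquad y(t)=g(s(t),v(t)).
\]
Its state set $\sS$ is compact, and its input set $\sV$ and its output
set are bounded. All three contain $0$, and $f(0,0)=0$, $g(0,0)=0$.

\begin{Definition}[Class \class{} system]
The system $S$ is of class \class{} with constants $C\ge1$,
$\tau\in[0,1)$ and $L,L_{g,1},L_{g,2}>0$ if it has the following three
properties.

\textbf{(UEC)} Every input $v:\sZ\to\sV$ admits exactly one state
trajectory $s_v:\sZ\to\sS$. Any trajectory $s$ with input $v$ that
starts at time $t_0$ satisfies, for $t\ge t_0$,
\[
 \|s(t)-s_v(t)\|\le C\tau^{t-t_0}\|s(t_0)-s_v(t_0)\|.
\]

\textbf{(UEIIS)} Any trajectories $s,s'$ with inputs $v,v'$ that start
at time $t_0$ satisfy, for $t\ge t_0$,
\begin{multline*}
 \|s(t)-s'(t)\|\le C\tau^{t-t_0}\|s(t_0)-s'(t_0)\|\\
 +L\sum_{k=1}^{t-t_0}\tau^{k-1}\|v(t-k)-v'(t-k)\|.
\end{multline*}

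\textbf{(Lipschitz output)} For $s,s'\in\sS$ and $v,v'\in\sV$,
\[
 \|g(s,v)-g(s',v')\|\le L_{g,1}\|s-s'\|+L_{g,2}\|v-v'\|.
\]
\end{Definition}

We call $s_v$ the \emph{steady state} and $y_v(t)=g(s_v(t),v(t))$ the
\emph{steady-state output}. The \emph{kernel} of $S$ is the sequence
with $a_k=0$ for $k<0$, $a_0=L_{g,2}$, and $a_k=L_{g,1}L\tau^{k-1}$ for
$k\ge1$. Its sum is the \emph{gain}
\[
 \gamma=L_{g,2}+\frac{L\,L_{g,1}}{1-\tau}.
\]

\begin{lemma}\label{lem:memory}
Let $S$ be of class \class{}, let $v,v':\sZ\to\sV$, and put
$\xi_t=\|v(t)-v'(t)\|$. Then
\begin{align}
 \|s_v(t)-s_{v'}(t)\|&\le L\sum_{k\ge1}\tau^{k-1}\xi_{t-k},
   \label{eq:state}\\
 \|y_v(t)-y_{v'}(t)\|&\le(a*\xi)_t. \label{eq:output}
\end{align}
\end{lemma}

This is just the definition with $t_0\to-\infty$, as in
\citet[Lemma 3.1]{PLLD}. The proof is in the Appendix.

\section{Assumptions on Data and Predictors}

\begin{Assumption}[Data generator]\label{as:gen}
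The process $\rvw$ is the steady-state output of a class \class{}
system $S_g$, with constants $C_g,\tau_g,L_g,L_{g_g,1},L_{g_g,2}$,
whose input is a bounded i.i.d.\ process $(\rve(t))_{t\in\sZ}$.
\end{Assumption}

\begin{Assumption}[Parameterisation]\label{as:par}
With $(w,\theta)\in\sW\times\Theta$ regarded as the input,
$(\hat f,\hat g)$ is a class \class{} system $S_p$ with constants
$\bar C,\bar\tau,\bar L,\bar L_{g,1},\bar L_{g,2}$. The map $\hat s_s$
is $L_s$-Lipschitz, and $\hat f(0,0,\theta)=0$, $\hat g(0,0,\theta)=0$
for every $\theta$.
\end{Assumption}

Thus $\hat\rvs_\theta$ and $\hat\rvy_\theta$ are the steady state and
steady-state output of $S_p$ for the input
$t\mapsto(\rvw(t),\theta)$.

\begin{Assumption}[Loss]\label{as:loss}
There is $L_\ell>0$ such that
$|\ell(y,z)-\ell(y',z')|\le L_\ell(\|y-y'\|+\|z-z'\|)$ for all
$y,y',z,z'\in\sY$.
\end{Assumption}

This holds in particular if $\ell$ is $L_\ell$-Lipschitz for the
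Euclidean norm on $\sY\times\sY$.

\begin{Assumption}[Parameter set]\label{as:set}
The set $\Theta$ is compact and has positive volume. For some $c>0$,
the uniform probability measure $\pi$ on $\Theta$ satisfies
\[
 \pi\{\theta':\|\theta'-\theta\|\le r\}\ge c\,r^{n_\theta}
 \qquad(\theta\in\Theta,\ 0<r\le1).
\]
\end{Assumption}

Taking $r=1$ shows that $c\le1$. We write $a^g,\gamma_g$ for the kernel
and gain of $S_g$, and $\bar a,\bar\gamma$ for those of $S_p$. We also
set
\[
 C_e=\operatorname{ess\,sup}\|\rve(0)\|,\quad B=2C_e\gamma_g,\quad
 s_*=\sup_{\theta}\|\hat s_s(\theta)\|.
\]

\section{Main result}

Theorem 5.1 of \citet{PLLD} asserts \eqref{eq:pac} for $N\ge3$ and
$\delta\in(0,1/2]$, with $\epsilon$ equal to
\[
 \epsilon_N(\delta)
 =2\Bigl(\ln\frac2\delta+C_{\rm pac}\Bigr)\frac{\ln N}{\sqrt N},
\]
where
\begin{align*}
 C_{\rm pac}&=L_\ell L_{\rm pred}+\ln(1/c)+(n_\theta+G_1+G_2)/2,\\
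 L_{\rm pred}&=\bar L_{g,1}\max\{L_s\bar C,\bar L/(1-\bar\tau)\}
               +\bar L_{g,2},\\
 G_1&=\mu\bigl(B(\bar G+\bar H)+\vartheta\bar G\bigr)^2,\\
 G_2&=2L_\ell\bar C\bigl(2B\bar H+s_*\bar L_{g,1}/(1-\bar\tau)\bigr).
\end{align*}
Here $\vartheta=2C_eL_gL_{g_g,1}/(1-\tau_g)^2$ is their mixing
constant, and $\mu,\bar G,\bar H$ are as follows.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c}
 &\text{printed}&\text{corrected}\\ \hline
 \mu&L_\ell&L_\ell^2\\
 \bar G&\dfrac{\bar L_{g,2}\bar L_{g,1}}{1-\bar\tau}+\bar L_{g,2}
   &\dfrac{\bar L\,\bar L_{g,1}}{1-\bar\tau}+\sqrt{1+\bar L_{g,2}^2}\\
 \bar H&\dfrac{\bar L_{g,2}\bar L_{g,1}}{(1-\bar\tau)^2}
   &\dfrac{\bar L\,\bar L_{g,1}}{(1-\bar\tau)^2}
\end{array}
\]
The three corrections are the square root in $\bar G$, the factor
$\bar L$ in the numerators, and the square on $L_\ell$. The Appendix
shows that the assertion fails if any one of them is omitted.
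Commented-out lines in the \TeX{} file of that paper point to the same
changes, with an extra factor $2$ in $G_1$ that we do not need.

Our bound is expressed through
\begin{align*}
 K&=L_\ell(1+\bar\gamma)B,\qquad
 \kappa=\ln\frac1{c\delta}+\frac{n_\theta}2\ln N,\\
 T&=\frac{L_\ell\bar C\bar L_{g,1}}{1-\bar\tau}
    \Bigl(s_*+\frac{\bar LB}{2(1-\bar\tau)}\Bigr).
\end{align*}

\begin{Theorem}[PAC bound]\label{thm:main}
Let Assumptions \ref{as:gen}--\ref{as:set} hold. For all $N\ge1$ and
$\delta\in(0,1/2]$, inequality \eqref{eq:pac} holds with $\epsilon$
equal to
\[
 \eta_N(\delta)=\frac{K\sqrt{2\kappa}+2L_\ell\bar\gamma}{\sqrt N}
                +\frac TN .
\]
For $N\ge3$ we have $\eta_N(\delta)\le\epsilon_N(\delta)$, and hence
\eqref{eq:pac} with $\epsilon=\epsilon_N(\delta)$, in each of these
cases:

\textbf{(a)} the constants are the corrected ones;

\textbf{(b)} the constants are the printed ones, $L_\ell\le1$, and
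$\bar L_{g,2}\ge\max\{1,\bar L\}$;

\textbf{(c)} the constants are the printed ones, and $N$ exceeds a
threshold that does not depend on $\delta$.
\end{Theorem}

The constant $K$ measures the total effect of one noise sample on all
losses, $\kappa$ is the price of confidence and uniformity, and $T$
accounts for the initial state. Case (b) can always be reached by
rescaling the loss and enlarging $\bar L_{g,2}$, which is only an upper
bound.

\begin{pf}
Discarding a null set, we consider only noise paths $e$ with
$\|e(t)\|\le C_e$ for all $t$. Regard the steady-state loss
$X_t=\ell(\rvy(t),\hat\rvy_\theta(t))$ as a function of $(\theta,e)$,
and put
\[
 V_N(\theta)=\frac1N\sum_{t=0}^{N-1}X_t,\qquad
 \Delta(\theta)=V_N(\theta)-\Lt(\theta).
\]

\emph{Step 1: a Lipschitz estimate.}
Pass from $(\theta,e)$ to $(\theta',e')$, and let
$\xi_t=\|e(t)-e'(t)\|$. By \eqref{eq:output} for $S_g$, the observation
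$\rvw(t)$ moves by at most $(a^g*\xi)_t$. By \eqref{eq:output} for
$S_p$, the prediction then moves by at most
$(\bar a*a^g*\xi)_t+\bar\gamma\|\theta-\theta'\|$. With
$b=L_\ell(a^g+\bar a*a^g)$, we get
\begin{equation}\label{eq:lip}
 |X_t(\theta,e)-X_t(\theta',e')|
 \le(b*\xi)_t+L_\ell\bar\gamma\|\theta-\theta'\|.
\end{equation}
Here $b_k=0$ for $k<0$, and $2C_e\sum_kb_k=K$. In particular, $X_t$ is
bounded and continuous in the product topology, hence measurable.
Steady states are unique, so shifting $e$ shifts $(X_t)$, and therefore
$\E\Delta(\theta)=0$. By \eqref{eq:lip}, $\Delta$ is
$2L_\ell\bar\gamma$-Lipschitz in $\theta$.

\emph{Step 2: one parameter.}
Fix $\theta$. By \eqref{eq:lip}, changing the samples $e(j)$,
$j\in J\subseteq\sZ$, changes $\Delta$ by at most $\sum_{j\in J}d_j$,
where
\[
 d_j=\frac{2C_e}N\sum_{t=0}^{N-1}b_{t-j}.
\]
Since $d_j\le K/N$ and $\sum_jd_j=K$, we have $\sum_jd_j^2\le K^2/N$.

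Let $M_j$ be $\Delta$ with the samples $\rve(i)$, $i<j$, integrated
out. Then $M_N=\E\Delta=0$, and $|M_j-\Delta|\le\sum_{i<j}d_i\to0$ as
$j\to-\infty$. As $M_{j+1}$ is the average of $M_j$ over $\rve(j)$, the
difference $M_j-M_{j+1}$ lies in $[-d_j,d_j]$ and has mean zero given
$(\rve(i))_{i>j}$. Bounding $x\mapsto\exp(\lambda x)$ by its chord over
this interval gives
\[
 \E\exp(\lambda M_j)\le\cosh(\lambda d_j)\,\E\exp(\lambda M_{j+1}).
\]
Iterate, use $\cosh x\le\exp(x^2/2)$, and let $j\to-\infty$:
\begin{equation}\label{eq:mgf}
 \E\exp(\lambda\Delta(\theta))\le\exp\frac{\lambda^2K^2}{2N}
 \qquad(\lambda\in\sR).
\end{equation}

\emph{Step 3: all parameters.}
For $\lambda>0$ let $Z=\int_\Theta\cosh(\lambda\Delta)\,d\pi$. By
\eqref{eq:mgf}, Fubini's theorem and Markov's inequality, with
probability at least $1-2\delta$,
\[
 Z\le\frac1{2\delta}\exp\frac{\lambda^2K^2}{2N}.
\]
Now take any $\theta\in\Theta$ and restrict the integral to the ball of
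radius $N^{-1/2}$ around it. Assumption~\ref{as:set}, the Lipschitz
bound on $\Delta$, and $\cosh x\ge\frac12\exp|x|$ give
\[
 Z\ge\frac{c}{2N^{n_\theta/2}}
 \exp\Bigl(\lambda|\Delta(\theta)|
      -\frac{2\lambda L_\ell\bar\gamma}{\sqrt N}\Bigr).
\]
Choose $\lambda=\sqrt{2N\kappa}/K$ and compare the two bounds. On the
same event, every $\theta$ satisfies
\begin{equation}\label{eq:unif}
 |\Delta(\theta)|-\frac{2L_\ell\bar\gamma}{\sqrt N}
 \le\frac\kappa\lambda+\frac{\lambda K^2}{2N}
 =K\sqrt{\frac{2\kappa}N}.
\end{equation}
(If $K=0$, then $C_e=0$ and $\Delta\equiv0$, so the resulting bound is
trivial.)

\emph{Step 4: the transient.}
The input $0$ of $S_g$ has steady-state output $0$, so
\eqref{eq:output} gives $\|\rvw(t)\|\le B/2$. The input $(0,\theta)$ of
$S_p$ has steady state $0$, so \eqref{eq:state} gives
$\|\hat\rvs_\theta(0)\|\le\bar LB/(2(1-\bar\tau))$. By (UEC) and the
Lipschitz bounds on $\hat g$ and $\ell$,
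\begin{align*}
 |\Le(\theta)-V_N(\theta)|
 &\le\frac{L_\ell\bar L_{g,1}}N\sum_{t\ge0}\bar C\bar\tau^t
      \bigl(s_*+\|\hat\rvs_\theta(0)\|\bigr)\\
 &\le T/N.
\end{align*}
Together with \eqref{eq:unif}, this proves \eqref{eq:pac} for
$\epsilon=\eta_N(\delta)$.

\emph{Comparison of constants.}
For $N\ge3$ we have $\ln N\ge1$. Using also $\bar\gamma\le L_{\rm pred}$
and $K\sqrt{2\kappa}\le2\kappa+K^2/4$, we find
\begin{align*}
 \sqrt N\,\eta_N(\delta)&\le2\kappa+2L_\ell\bar\gamma+K^2/4+T,\\
 \sqrt N\,\epsilon_N(\delta)&\ge2\kappa+2L_\ell\bar\gamma
      +(G_1+G_2)\ln N.
\end{align*}
It thus suffices that $(G_1+G_2)\ln N\ge K^2/4+T$. In cases (a) and (b)
we have $\mu\ge L_\ell^2$, $\bar G\ge\max\{1,\bar\gamma\}$ and
$\bar H\ge\bar L\bar L_{g,1}/(1-\bar\tau)^2$. Hence $G_1\ge K^2/4$ and
$G_2\ge T$. In case (c), if $G_1+G_2>0$, it suffices that
$\ln N\ge(K^2/4+T)/(G_1+G_2)$. Otherwise $B=s_*=0$, and then $K=T=0$.
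\hfill$\square$
\end{pf}

The consequences for prediction error minimization follow by the
standard argument, as in \citet{PLLD}. Let $\hat\theta_N$ be a
measurable minimizer of $\Le$ over $\Theta$.

\begin{Theorem}[Oracle inequality]\label{thm:oracle}
Under Assumptions \ref{as:gen}--\ref{as:set}, for $N\ge1$ and
$\delta\in(0,1/2]$,
\[
 \bP\Bigl(\Lt(\hat\theta_N)\le\inf_{\theta\in\Theta}\Lt(\theta)
     +2\eta_N(\delta)\Bigr)\ge1-2\delta.
\]
\end{Theorem}

\begin{pf}
Write $\eta=\eta_N(\delta)$. On the event of Theorem~\ref{thm:main},
every $\theta$ satisfies
$\Lt(\hat\theta_N)\le\Le(\hat\theta_N)+\eta\le\Le(\theta)+\eta
\le\Lt(\theta)+2\eta$.
\hfill$\square$
\end{pf}

\begin{corollary}[Parameter estimation]
Suppose in addition that
$\Lt(\theta)-\Lt(\theta_{\rm true})\ge m\,d(\theta,\theta_{\rm true})^2$
on $\Theta$, for some $\theta_{\rm true}\in\Theta$, $m>0$ and continuous
pseudometric $d$. Then
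\[
 \bP\bigl(d(\hat\theta_N,\theta_{\rm true})^2
    \le2\eta_N(\delta)/m\bigr)\ge1-2\delta.
\]
\end{corollary}

This is Theorem~\ref{thm:oracle} combined with the growth condition at
$\hat\theta_N$. \citet{PLLD} use such a condition with the Euclidean
distance and, for linear and bilinear systems, with the $H_2$ distance
between Markov parameters. Wherever it holds, the rate of the
estimation error improves from $(\ln N)^{1/2}N^{-1/4}$ to
$(\ln N)^{1/4}N^{-1/4}$.

\section{Conclusions}

The PAC bound for class \class{} systems follows from the Lipschitz
estimate \eqref{eq:lip} by elementary means, with a smaller logarithmic
factor and no mixing constant. Steps 2 and 3 use only that the kernel
$b$ is summable. They therefore apply unchanged to any steady-state
loss satisfying \eqref{eq:lip} with a summable kernel, even if its
memory does not fade exponentially.

\begin{thebibliography}{99}

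\bibitem[Azuma(1967)]{Azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem[Doukhan and Fan(2024)]{DoukhanFan}
P.~Doukhan and X.~Fan. Deviation inequalities for contractive infinite
memory processes. arXiv:2408.11719, 2024.

\bibitem[Eringis et~al.(2023)]{Eringis}
D.~Eringis, J.~Leth, Z.-H. Tan, R.~Wisniewski, and M.~Petreczky.
PAC-Bayes generalisation bounds for dynamical systems including stable
RNNs. arXiv:2312.09793, 2023.

\bibitem[Garsia et~al.(1970)]{GRR}
A.M. Garsia, E.~Rodemich, and H.~Rumsey, Jr. A real variable lemma and
the continuity of paths of some Gaussian processes.
\emph{Indiana Univ. Math. J.}, 20:565--578, 1970.

\bibitem[Gonon et~al.(2019)]{Gonon}
L.~Gonon, L.~Grigoryeva, and J.-P. Ortega. Risk bounds for reservoir
computing. arXiv:1910.13886, 2019.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random
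variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[McDiarmid(1989)]{McDiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}, 148--188. Cambridge University Press, 1989.

\bibitem[Petreczky et~al.(2026a)]{PAL}
M.~Petreczky, M.~Al~Ahdab, and J.~Leth. PAC-Bayesian bounds for
learning partially observed stochastic linear time-invariant
state-space systems with inputs and sub-Gaussian noise.
arXiv:2609.08740, 2026.

\bibitem[Petreczky et~al.(2026b)]{PLLD}
M.~Petreczky, J.~Leth, E.~Luk\'acs, and B.~Dar\'oczy. From PAC bounds
on the generalization error to PAC bounds on the parameter estimation
error. arXiv:2611.09767, 2026.

\bibitem[Rio(2000)]{Rio}
E.~Rio. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes
de suites d\'ependantes. \emph{C. R. Acad. Sci. Paris S\'er. I Math.},
330:905--908, 2000.

\bibitem[Weyer et~al.(1999)]{Weyer}
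E.~Weyer, R.C. Williamson, and I.M.Y. Mareels. Finite sample properties
of linear model identification. \emph{IEEE Trans. Automat. Control},
44:1370--1383, 1999.

\bibitem[Wu(2005)]{Wu}
W.B. Wu. Nonlinear system theory: another look at dependence.
\emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.

\bibitem[Ziemann et~al.(2022)]{Ziemann}
I.~Ziemann, H.~Sandberg, and N.~Matni. Single trajectory nonparametric
learning of nonlinear dynamics. arXiv:2202.08311, 2022.

\end{thebibliography}

\appendix
\section{Technical appendix}

\textbf{Proof of Lemma \ref{lem:memory}.}
Apply (UEIIS) to $s_v$ and $s_{v'}$ from time $t_0$, and let
$t_0\to-\infty$. The initial-state term vanishes because $\sS$ is
bounded, which gives \eqref{eq:state}. Inserting \eqref{eq:state} into
the Lipschitz bound for $g$ gives \eqref{eq:output}. \hfill$\square$

\textbf{Each of the three corrections is needed.}
The following examples play no part in the proof of
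Theorem~\ref{thm:main}. Each violates \eqref{eq:pac} with
$\epsilon=\epsilon_N(\delta)$ when the named correction is omitted,
whether or not the other two are made.

Throughout, $\Theta=[0,1]$, so that $n_\theta=c=1$. The noise takes
values in an interval $[0,R]$, which also serves as $\sY$ and as the
state set of the predictor. The generator has state set $\{0\}$ and
outputs $\rvy(t)=\rve(t)$, $\rvu(t)=0$. We take $\tau_g=0$ and its
other constants equal to $1$. The loss is $\ell(y,z)=L_\ell|y-z|$. The
predictor ignores $\theta$ and starts at $0$, and $\bar C=L_s=1$.

\emph{(1) The square root in $\bar G$.}
Let $\hat f=\hat g=0$. For every $\alpha>0$ we may take $\bar\tau=0$
and $\bar L=\bar L_{g,1}=\bar L_{g,2}=\alpha$. Let $L_\ell=1$, $N=3$,
$\delta=1/4$ and $R=24$, with $\rve(t)$ uniform on $\{0,24\}$. Then
$\Lt=12$ and $\Le\in\{0,8,16,24\}$, so the gap is always at least $4$.
Without the correction, $L_{\rm pred}$, $\bar G$ and $\bar H$ tend to
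$0$ as $\alpha\to0$. Hence
\[
 \epsilon_3(1/4)\to2(\ln8+1/2)\ln3/\sqrt3<3.3.
\]
For small $\alpha$ the event in \eqref{eq:pac} has probability $0$,
whereas at least $1/2$ is claimed.

\emph{(2) The factor $\bar L$ in the numerators.}
Let $R=L_\ell=1$ and $\rve(t)\equiv1$. For $\alpha\in(0,1)$ let
$\hat f=(1-\alpha)s+\alpha y$ and $\hat g=s$. We may take
$\bar\tau=1-\alpha$, $\bar L=\alpha$, $\bar L_{g,1}=1$ and
$\bar L_{g,2}=\alpha^2$. Without the correction, $\bar H=1$,
$\bar G\le3$ and $L_{\rm pred}\le2$. We can therefore fix $N$ so that
$\epsilon_N(1/4)<1/2$ for all $\alpha$. However, $\Lt=0$, while
$\Le=\frac1N\sum_{t=0}^{N-1}(1-\alpha)^t\to1$ as $\alpha\to0$.

\emph{(3) The square on $L_\ell$.}
Take the predictor of (1) with $\alpha=1$. Let $R=1$, with $\rve(t)$
uniform on $\{0,1\}$, and let $L_\ell=N$ and $\delta=2^{-N-2}$. With
probability $2^{-N}>2\delta$ all $N$ outputs vanish, and the gap is
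then $N/2$. Without the correction, $C_{\rm pac}=O(N)$, so
$\epsilon_N(\delta)=O(\sqrt N\ln N)$. This is less than $N/2$ for large
$N$.

\end{document}
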